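\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}

\title{Testing homogeneity of proportions against all random effects distributions: the worst-case cost of unequal sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing the homogeneity of $k$ binomial proportions with arbitrary sample sizes. The common proportion under the null hypothesis is unknown and may be arbitrarily small. Under the alternative, the proportions are independent draws from one unknown distribution $G$. Let $R$ be the ratio of the largest to the median sample size. For a fixed level $\alpha$ and tolerance $\delta$, we construct a single randomized test with finite sample level $\alpha$ and the following property. When all sample sizes are multiplied by a factor of order $\{\log(2\min(k,R))\}^{1/4}$, its power against every $G$ is at least that of the most powerful test which knows $G$ and uses the original sample sizes, minus $\delta$. We prove that this order cannot be improved in the worst case over designs. Thus adapting to all random effects distributions costs a constant factor when $R$ is bounded, and an unbounded but very slowly growing factor for some unbalanced designs with rare events.

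\noindent{\bf keywords} : Adaptive test; homogeneity of proportions; power envelope; sparse data; unbalanced design
\end{abstract}

\section{Introduction}
Event rates from different studies are usually tested for homogeneity before they are pooled, most often with the chi-square test of Cochran (1954). The rosiglitazone trials collected by Nissen and Wolski (2007) show why this can be difficult: many trials have no events, and a few are far larger than the rest. Motivated by these data, Park (2017) proposed bias-corrected quadratic tests for many sparse and unbalanced groups, and derived their asymptotic sizes and powers. He found that the ranking of the tests changes with the configuration of proportions and sample sizes. See Potthoff and Whittinghill (1966) and Klein and Linton (2013) for other tests and comparisons. This leaves a basic question. Is there one test which is nearly the best for every kind of heterogeneity, and how many more subjects does it need than a test designed for the true alternative?

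Existing optimality results mostly fix a class of alternatives. Kania et al. (2025) obtained minimax rates under Wasserstein separation in the binomial random effects model with a common sample size. Donoho and Jin (2004) and Arias-Castro and Wang (2015) studied detection boundaries for sparse normal and Poisson mixtures. The closest work to ours is Blanc et al. (2025), which, like Acharya et al. (2011), compares one test with an oracle at each alternative separately. For Poisson counts with a known common null mean, their test competes with an oracle that knows the means up to a permutation, at a polylogarithmic cost in sample size. Their null counts are identically distributed, which corresponds to a balanced design.

In this paper we answer the question for arbitrary sample sizes and an unknown null proportion, in the model where the proportions are independent draws from a distribution $G$ that does not depend on the sample size. There is no other condition on $G$. Let $R$ be the ratio of the largest to the median sample size, and fix the level and a tolerance for the power. Theorem \ref{thm:upper} shows that one test reaches the whole power envelope, up to the tolerance, once the same $k$ groups are enlarged by a factor of order
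\[
\{\log(2\min(k,R))\}^{1/4}.
\]
Theorem \ref{thm:lower} gives designs for which this order is necessary. Below it, every test is almost powerless against some $G$ that the oracle detects with high probability. Both results are non-asymptotic. Our constants are large, so the results determine the order of the cost and do not yet give a procedure for routine use.

Section 2 contains the formulation, the tests and the comparison of powers. Examples are given in Section 3 and concluding remarks in Section 4. The longer proofs are in the Appendix.

\section{Testing homogeneity against arbitrary random effects}
\subsection{The Power Envelope}
A design is a vector $\bn=(n_1,\ldots,n_k)$ of positive integers, ordered so that $n_1\ge\cdots\ge n_k$. Put $R=n_1/n_{\lceil k/2\rceil}$. Independently for $1\le i\le k$, let
\[
\pi_i\sim G,\qquad X_i\mid\pi_i\sim Binomial(n_i,\pi_i),
\]
where $G$ is any distribution on $[0,1]$. We identify $p\in[0,1]$ with the point mass at $p$, and test
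\[
H_0: G=p\ \mbox{ for some unknown } p\in[0,1].
\]
Tests may be randomized. We may therefore use the binary outcomes of individual subjects, since these can be generated by arranging the $X_i$ events at random within group $i$.

Let $\beta_{\bn}(\phi,G)$ be the rejection probability of a test $\phi$. The test has level $\alpha$ if $\beta_{\bn}(\phi,p)\le\alpha$ for all $p$. The power envelope is
\[
\beta^*_{\bn}(G)=\sup\{\beta_{\bn}(\phi,G):\phi\mbox{ has level }\alpha\}.
\]
For a tolerance $\delta$, define the {\it cost of adaptation} $\kappa(\bn)$ as the least integer $M\ge1$ for which some level $\alpha$ test $\Psi$ for the design $M\bn$ satisfies
\begin{equation}\label{eq:goal}
\beta_{M\bn}(\Psi,G)\ge\beta^*_{\bn}(G)-\delta\qquad\mbox{for every }G.
\end{equation}

Write $P_{n,G}$ for the distribution of the count in one group of size $n$, and $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Define
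\[
h_n(G,p)=H^2(P_{n,G},P_{n,p}),\qquad \rho(p,q)=H(P_{1,p},P_{1,q}),
\]
and let $\kl(p,q)$ be the Kullback--Leibler divergence of $P_{1,p}$ from $P_{1,q}$. We use the following standard facts. The metric $H$ bounds the total variation distance. Its square is subadditive over products and is at most the Kullback--Leibler and chi-square divergences. The quantity $h_n$ is nondecreasing in $n$. Also $P(F)\le2Q(F)+2H^2(P,Q)$ for every event $F$, and $E\rho^2(\hat\pi,\pi)\le1/n$ for a sample proportion $\hat\pi$ from $Binomial(n,\pi)$. Finally, with norms taken under $Q$,
\begin{equation}\label{eq:split}
dP/dQ-1=f+g\quad\Longrightarrow\quad H^2(P,Q)\le4\|f\|_2^2+2\|g\|_1 ,
\end{equation}
because $(\sqrt{1+z}-1)^2\le\min(z^2,|z|)\le4f^2+2|g|$ for $z=f+g\ge-1$.

\subsection{New Tests}
Our test has two parts. The first rejects when the total Hellinger information is large. The second deals with bounded information, in which case only the largest groups and a few outlying groups can help the oracle.

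We begin with a given null value $p\in(0,1)$ and a regular design. By exchanging events and non-events, assume $p\le1/2$, and put $\theta=p(1-p)$. A {\it ladder of order} $J\ge2$ is a list of pairs of positive integers $(k_j,\nu_j)$, $1\le j\le\ell$, with $\ell\le J$, such that
\[
k_{j+1}\ge2k_j,\qquad \nu_1\ge\cdots\ge\nu_\ell\ge2,\qquad \min(k_\ell,\nu_1/\nu_\ell)\le2^J .
\]
For positive integer constants $B$, $K$ and $\tau$, put $M_0=\lceil KJ^{1/4}\rceil$ and $N_j=M_0\nu_j$. The data are two independent samples. In each sample, level $j$ consists of $k_j$ groups with $BN_j$ subjects each. For a group of level $j$ with outcomes $Y_1,Y_2,\ldots$, define the Krawtchouk polynomial
\[
S_m=\sum_{A\subset\{1,\ldots,N_j\},\,|A|=m}\ \prod_{l\in A}(Y_l-p).
\]
Let $S_{jm}$ be the sum of $S_m$ over level $j$ of the first sample. A prime marks the same statistic computed from the second sample. For $m\le\nu_j$ put
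\[
v_{jm}=k_j\binom{\nu_j}{m}\theta^m,\qquad \tilde v_{jm}=\max(v_{jm},1/J),\qquad
\gamma_{jm}=\binom{N_j}{m}\Big/\binom{\nu_j}{m},\qquad v_j=v_{j1}.
\]

For $m=1$ we pool the levels into {\it cells} $c$ with weights $w_c$. Let $s=\lceil\sqrt J\rceil$. Call level $j$ {\it light} if $v_j<\min(2^s,k_j)$, and {\it heavy} if it is not light and $j>2s$.
\begin{itemize}
\item A level which is neither light nor heavy is a cell by itself. Heavy levels are pooled according to the value of $\lfloor s^{-1}\log_2k_j\rfloor$ if $k_\ell\le2^J$, and of $\lfloor s^{-1}\log_2(\nu_1/\nu_j)\rfloor$ otherwise. All these cells have weight $w_c=\sum_{j\in c}v_j$.
\item For light $j$, let $V_j$ be the sum of $v_i$ over light $i\ge j$. Divide the light levels into $\mathcal L_0=\{j:V_j\le1\}$ and $\mathcal L_l=\{j:2^{l-1}<V_j\le2^l\}$, $l\ge1$. Split each nonempty $\mathcal L_l$ into two cells, its last element and the (possibly empty) rest. Both have weight $2^l$.
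\end{itemize}
This is the first system of cells. The second is obtained by reversing the order of the light levels. Since $V_j\le J2^s$, each system has $O(\sqrt J)$ cells. Every cell has $w_c\ge\max(1,\sum_{j\in c}v_j)$.

The test $\psi_p$ rejects if any of the following occurs.
\begin{enumerate}
\item[(a)] The sample proportion of some group, of level $j$ say, differs from $p$ by more than $t_j/2$, where
\begin{equation}\label{eq:t}
t_j=\min_{m=1,2,\ldots}\max\Big\{m/N_j,\ \big(m\theta k_j^{1/m}/N_j\big)^{1/2}\Big\}.
\end{equation}
\item[(b)] For some $m\ge2$, $\sum_{j:\nu_j\ge m}Z_{jm}Z'_{jm}\ge16^{-m}/2$, where $Z_{jm}=S_{jm}/(\gamma_{jm}\tilde v_{jm}^{1/2})$.
\item[(c)] For one of the two systems, $\sum_cZ_cZ'_c\ge\tau^2/2$, where $Z_c=\sum_{j\in c}S_{j1}/(M_0w_c^{1/2})$.
\end{enumerate}

\begin{lemma}\label{lem:core}
For each $\eps\in(0,1)$ there are $B,K,\tau$ and $C_0$, depending only on $\eps$, such that the following holds for every ladder and every $p\in(0,1)$. The test $\psi_p$ rejects with probability at most $\eps$ if $G=p$, and with probability at least $1-\eps$ if $\sum_jk_jh_{\nu_j}(G,p)\ge C_0$.
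\end{lemma}
\begin{proof} See Appendix. \end{proof}

\begin{remark}
Several ingredients are known. Krawtchouk polynomials are used for binomial mixtures by Kania et al. (2025). Floors on variances appear in Balakrishnan and Wasserman (2019), products of two samples in Chhor and Carpentier (2022), and the separate treatment of large effects in Ingster and Suslina (2003). Geometric cells for monotone sequences go back to Birg\'e (1987). The main new step is to show that $O(\sqrt J)$ cells, chosen without knowing $G$, capture the linear part of the information for every $G$ that escapes (a) and (b).
\end{remark}

We now place a ladder inside the design $M\bn$ and estimate $p$. Let $k\ge16$, let $1/\eps$ and $D\ge2$ be integers, and put $J=\lceil\log_2\min(k,R)\rceil+2$. For each $l\ge0$ with $2^{l+3}\le\lceil k/2\rceil$, round $n_{2^{l+3}}$ up to a power of two and multiply it by $D$ to get $\nu^{(l)}$. For each distinct value of $\nu^{(l)}$ keep only the largest $l$. The kept pairs $(2^l,\nu^{(l)})$ are the levels $(k_j,\nu_j)$. From the groups $2^{l+2}<i\le2^{l+3}$, assign $k_j$ to each of the two samples, using $BN_j$ subjects per group. Assign $k_j$ others to a pilot sample, using $2BN_j/\eps^2$ subjects per group. If the pilot sample has $U$ events among $T'$ subjects, put
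\[
\Psi_1=\psi_{\hat p},\qquad \hat p=(U+1)/(T'+2).
\]

\begin{lemma}\label{lem:pilot}
If $M\ge4BDM_0/\eps^2$, then $\Psi_1$ is well defined and has level $2\eps$. Its power against $G$ is at least $1-\eps$ unless there is $p\in(0,1)$ with
\begin{equation}\label{eq:bounded}
\sum_{i=8}^kh_{Dn_i}(G,p)\le C_1:=64C_0 .
\end{equation}
\end{lemma}
\begin{proof} See Appendix. \end{proof}

It is important that $C_1$ does not depend on $D$. The next lemma shows that information which stays bounded when the groups are enlarged must come from outliers.

\begin{lemma}\label{lem:contract}
Let $b\ge4$ be an integer, $p\in(0,1)$ and $h_{b^3n}(G,p)\le h\le1/40$. There is an event $F$ with $P_{b^2n,p}(F)\le h$ such that the set $O=\{\pi:P_{b^2n,\pi}(F)\ge1/b\}$ satisfies $G(O)\le1/2$ and
\[
h_n\big(G(\cdot\mid O^c),p\big)\le C_2h/b ,
\]
where $C_2$ is a universal constant.
\end{lemma}
\begin{proof} See Appendix. \end{proof}

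The second test compares confidence sets. Let $\hat\pi_i$ be the proportion of events among all $Mn_i$ subjects of group $i$. For an even integer $r\ge16$, let $\hat p_0$ be the pooled proportion from the first $Dn_i$ subjects of the groups $i=r,2r,3r,\ldots$, and let $T_0=n_r+n_{2r}+\cdots$. Define subsets of $[0,1]$ by
\[
\mathcal I_0=\{q:DT_0\rho^2(\hat p_0,q)\le1/\eps\},\qquad
\mathcal I_i=\{q:Mn_i\kl(\hat\pi_i,q)\le\log(4i^2/\eps)\}.
\]
The test $\Psi_2$ rejects if $\bigcap_{i=0}^k\mathcal I_i$ is empty.

The proposed test $\Psi$ rejects if $\Psi_1$ rejects, if $\Psi_2$ rejects, or if an independent event of probability $\alpha-4\eps$ occurs. When $k\le2r$, we omit $\Psi_1$ and take $\mathcal I_0=[0,1]$.

\subsection{Comparison of Powers}
Our first main result compares $\Psi$ with all tests at once.

\begin{theorem}\label{thm:upper}
Let $\alpha,\delta\in(0,1)$. There is a constant $C$, and a choice of the constants in $\Psi$, all depending only on $(\alpha,\delta)$, such that the following holds. For every design $\bn$ and every integer
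\[
M\ge C\{\log(2\min(k,R))\}^{1/4},
\]
the test $\Psi$ for the design $M\bn$ has level $\alpha$, and $\beta_{M\bn}(\Psi,G)\ge\beta^*_{\bn}(G)-\delta$ for every distribution $G$ on $[0,1]$.
\end{theorem}
\begin{proof} See Appendix. \end{proof}

The second shows that no test can improve the order for all designs.

\begin{theorem}\label{thm:lower}
Let $\alpha,\delta\in(0,1)$. There are $c>0$ and $d_0$, depending only on $(\alpha,\delta)$, such that for each integer $d\ge d_0$ there is a design $\bn$ with $k\le2^{6d^2}$ and $n_1\le2^{6d^2}$ having the following property. For every integer $1\le M\le c\sqrt d$ and every level $\alpha$ test $\phi$ for $M\bn$, some $G$ supported on $[0,2\cdot4^{-d}]$ satisfies
\[
\beta^*_{\bn}(G)\ge1-\delta\qquad\mbox{and}\qquad\beta_{M\bn}(\phi,G)\le\alpha+\delta .
\]
\end{theorem}
\begin{proof} See Appendix. \end{proof}

\begin{corollary}\label{cor:sharp}
Suppose $\alpha+3\delta<1$. For all $k_0,R_0\ge1$,
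\[
\max\{\kappa(\bn):k\le k_0,\ R\le R_0\}\asymp\{\log(2\min(k_0,R_0))\}^{1/4},
\]
where the implied constants depend only on $(\alpha,\delta)$.
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Let $d$ be the largest integer with $2^{6d^2}\le\min(k_0,R_0)$. If $d\ge d_0$, the design of Theorem \ref{thm:lower} violates (\ref{eq:goal}) for all $M\le c\sqrt d$, because $\alpha+\delta<1-2\delta$. If $d<d_0$, use $\kappa(\bn)\ge1$.
\end{proof}

\begin{corollary}\label{cor:maximin}
In the setting of Theorem \ref{thm:upper}, every nonempty class $\mathcal G$ of distributions satisfies
\[
\inf_{G\in\mathcal G}\beta_{M\bn}(\Psi,G)\ \ge\ \sup_{\phi\ \mathrm{of\ level}\ \alpha}\ \inf_{G\in\mathcal G}\beta_{\bn}(\phi,G)-\delta .
\]
\end{corollary}
\begin{proof}
Use $\beta_{\bn}(\phi,G)\le\beta^*_{\bn}(G)$ and take the infimum over $\mathcal G$.
\end{proof}

Thus, up to the factor $M$ and the tolerance $\delta$, the same test is minimax for separation in variance, in Wasserstein distance, or in any other measure of heterogeneity.

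\begin{remark}
The proofs explain the exponent as follows. A rare large value of $\pi$ can be absent from a few large groups and yet occur repeatedly among many small groups. If the small groups almost never show two events, the only visible effect is that the event rate steps up as the sample size goes down. The design of Theorem \ref{thm:lower} has room for about $\sqrt{\log k}$ nearly orthogonal steps, and not knowing which are present costs the square root of their number.
\end{remark}

\section{Examples}
If the largest sample size is within a fixed multiple of the median, then $\kappa(\bn)$ is bounded uniformly in $k$. This covers balanced designs. It also covers the unbalanced example of Park (2017) in which the sample sizes grow like $1^a,2^a,\ldots,k^a$ for fixed $a$. If the sample sizes grow geometrically, or in any other way, the cost is still $O((\log k)^{1/4})$.

Quadratic tests can need a much larger factor, even for balanced designs. Let $n_i=n=\lceil2\log_2k\rceil$, and let $G$ put mass $A/k$ at $1$ and the rest at $1/2$, with $A$ fixed and $k\to\infty$. Reject if some $X_i=n$ and the pooled proportion is at most $0.55$. The size of this test tends to zero, as is seen by treating $p\le0.6$ and $p>0.6$ separately, and its power tends to $1-e^{-A}$. Now enlarge the groups to $Mn=o(\sqrt k)$ subjects. The data can be coupled to null data with $p=1/2$ so that they differ in $O_p(1)$ groups. This changes Cochran's statistic and the numerators of Park's statistics by $O_p(Mn)$, and the variance estimators by $O_p(1)$. The null standard deviations are of order $\sqrt k$, so the powers of these tests tend to $\alpha$. For large $A$ they therefore fail to reach the envelope whenever $M=o(\sqrt k/\log k)$, while a constant $M$ suffices for $\Psi$.

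\section{Concluding Remarks}
For independent and identically distributed random effects, one test of homogeneity can match every other test up to a fixed tolerance in power and a factor in sample size. We determined the order of this factor in the worst case over designs. We have not determined $\kappa(\bn)$ for each individual design, or its dependence on $\alpha$ and $\delta$. Our power guarantee does not cover proportions whose distribution depends on the size of the study. It would be useful to find a version of the test with moderate constants, and to treat odds ratios in two-arm studies.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:core}}
We take $B$, $\tau$ and $K$ large, depending only on $\eps$. We show that each of (a), (b) and (c) has null probability at most $\eps/3$. We also show that either $\psi_p$ has power at least $1-\eps$, or $\sum_jk_jh_{\nu_j}(G,p)$ is bounded in terms of $\eps$. Write $\Delta=\pi-p$, and note that its negative part satisfies $\Delta^-\le p\le2\theta$.

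Suppose $Z$ has independent coordinates and mean $a$, and $Z'$ is an independent copy. Let $\sigma$ be the Euclidean norm of the vector of variances of $Z$. Then $W=\langle Z,Z'\rangle$ has mean $\|a\|^2$ and variance at most $\sigma^2+2\sigma\|a\|^2$. By Chebyshev's inequality, for $u>0$,
\begin{equation}\label{eq:cheb}
P(W\ge u^2/2)\le\frac{4\sigma^2}{u^4}\ \mbox{ if }a=0,\qquad
P(W<u^2/2)\le\frac{4\sigma^2}{\|a\|^4}+\frac{8\sigma}{\|a\|^2}\ \mbox{ if }\|a\|\ge u .
\end{equation}

\medskip\noindent{\bf Step 1: outliers.}
Fix $j$ and put $x=N_jt_j$ and $\Lambda=N_j\theta$. The minimizing $m$ in (\ref{eq:t}) satisfies $x\ge m$ and $x^2\ge m\Lambda k_j^{1/m}$. Since $x\log(1+z/x)$ increases in $x$,
\[
x\log(1+x/\Lambda)\ge x\log(1+mk_j^{1/m}/x)\ge m\log(1+k_j^{1/m})\ge\log(1+k_j).
\]
By Bennett's inequality, a binomial variable with variance $V$ deviates from its mean by $y$ or more with probability at most $2\exp\{-(y/2)\log(1+y/V)\}$. Take $y=Bx/2$ and $V=B\Lambda$, and use $\log(1+z/2)\ge\frac12\log(1+z)$. The null probability of (a) is then at most $\sum_j4k_j(1+k_j)^{-B/8}$. As $k_j\ge2^{j-1}$, this is at most $\eps/3$ for large $B$.

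Call a group of level $j$ an outlier if $|\Delta|>t_j$. Since $N_jt_j\ge1$ and $N_jt_j^2\ge\theta$, an outlier fails to trigger (a) with probability at most $4(\theta+|\Delta|)/(BN_j\Delta^2)\le8/B\le\eps/2$. Let $g_j=G(|\Delta|>t_j)$ and $\Gamma=\log(2/\eps)$. If $\sum_jk_jg_j>\Gamma$, an outlier exists with probability at least $1-\eps/2$, and the power is at least $1-\eps$. So assume
\begin{equation}\label{eq:g}
\sum_jk_jg_j\le\Gamma .
\end{equation}

Let $G_j$ be obtained from $G$ by moving the mass of $\{|\Delta|>t_j\}$ to $p$, and let $E_j$ denote expectation under $G_j$. The actual data can be coupled to data generated from the $G_j$ so that they agree when there is no outlier. Hence the power is at least $1-\eps$ whenever (b) or (c) has probability at least $1-\eps/2$ under the $G_j$. In Steps 2 and 3 we work under the $G_j$.

\medskip\noindent{\bf Step 2: degrees $m\ge2$.}
Consider a group of level $j$ and write $N=N_j$. Given $\pi$, we have $ES_m=\binom Nm\Delta^m$ and
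\begin{equation}\label{eq:second}
ES_m^2=\binom Nm\sum_{i=0}^m\binom mi\binom{N-m}{i}\{\theta+(1-2p)\Delta\}^{m-i}\Delta^{2i}.
\end{equation}
Since $\binom{N-m}i\le N^i/i!\le e^m(N/m)^i$,
\[
ES_m^2\le\binom Nme^m\big(\theta+|\Delta|+N\Delta^2/m\big)^m
\le9^m\binom Nm\big\{\theta^m+|\Delta|^m\max(1,N|\Delta|/m)^m\big\}.
\]
If $|\Delta|\le t_j$, then (\ref{eq:t}) and $(N/m)^m\le\binom Nm$ give $(N|\Delta|/m)^m\le\max\{1,(\gamma_{jm}v_{jm})^{1/2}\}$. Define
\[
a_{jm}=EZ_{jm}=k_j\binom{\nu_j}m\tilde v_{jm}^{-1/2}E_j\Delta^m .
\]
Define $A_{jm}$ and $A^-_{jm}$ in the same way with $|\Delta|$ and $\Delta^-$ in place of $\Delta$. All three are taken to be zero for $m>\nu_j$, and $a_m$, $A_m$ denote the vectors indexed by $j$. For $m\ge2$ we have $\gamma_{jm}\ge M_0^m\ge K^m\sqrt J$. With $\zeta=9/\sqrt K$, it follows that
\[
\Var Z_{jm}\le9^m\big\{\gamma_{jm}^{-1}+A_{jm}\max(\sqrt J\gamma_{jm}^{-1},\gamma_{jm}^{-1/2})\big\}\le\zeta^m(J^{-1/2}+A_{jm}).
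\]
Thus $\sigma\le\zeta^m(1+\|A_m\|)$ in degree $m$. By (\ref{eq:cheb}), the null probability of (b) is at most $\sum_{m\ge2}4(16\zeta)^{2m}\le\eps/3$ for large $K$. Suppose that for some $m\ge2$,
\begin{equation}\label{eq:detect}
\|a_m\|\ge4^{-m}\qquad\mbox{and}\qquad\|A_m\|\le\|a_m\|+1 .
\end{equation}
Then $\sigma/\|a_m\|^2\le3(16\zeta)^m$, so (b) has probability at least $1-\eps/2$ for large $K$. For even $m$ we have $A_m=a_m$. We may therefore assume $\|a_m\|<4^{-m}$ for all even $m\ge2$.

For odd $m$ with $3\le m\le\nu_j$, we claim that
\begin{equation}\label{eq:odd}
A^-_{jm}\le2(a_{j,m-1}+a_{j,m+1}).
\end{equation}
Let $\lambda_m=v_{jm}/v_{j,m-1}=(\nu_j-m+1)\theta/m$, which decreases in $m$. If $\lambda_m\le1$, then $\tilde v_{jm}\ge\lambda_m\tilde v_{j,m-1}$, and $\Delta^-\le2\theta$ gives $A^-_{jm}\le2\lambda_m^{1/2}a_{j,m-1}$. If $\lambda_m>1$, then $\nu_j-m+1>4m$, so $\lambda_{m+1}\ge\lambda_m/2$. Since $v_{j0}=k_j\ge1$, each of $v_{j,m-1},v_{jm},v_{j,m+1}$ is at least $1/2$, and the floors are inactive. The Cauchy--Schwarz inequality gives $A_{jm}^2\le(\lambda_m/\lambda_{m+1})^{1/2}a_{j,m-1}a_{j,m+1}$. This proves (\ref{eq:odd}) in both cases.

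Since $A_{jm}=a_{jm}+2A^-_{jm}$ for odd $m$, the second condition in (\ref{eq:detect}) now holds for every $m\ge2$. So we may assume
\begin{equation}\label{eq:small}
\|a_m\|<4^{-m}\qquad\mbox{for all }m\ge2 .
\end{equation}
We also record that $\nu_j^2\le4\binom{\nu_j}2$ and $v_{j2}\le v_j^2/k_j$ imply
\begin{equation}\label{eq:var}
k_j\nu_j^2E_j\Delta^2\le4a_{j2}\big(v_jk_j^{-1/2}+J^{-1/2}\big).
\end{equation}

\medskip\noindent{\bf Step 3: the cell statistics.}
Put $x_j=E_j\Delta/\theta$. For either system, $Z_c$ has mean $\mu_c=w_c^{-1/2}\sum_{j\in c}v_jx_j$. By (\ref{eq:second}) with $m=1$,
\[
\Var S_{j1}\le M_0v_j\{1+(1-2p)x_j\}+M_0^2k_j\nu_j^2E_j\Delta^2 .
\]
Sum over $j\in c$, and use (\ref{eq:var}), the Cauchy--Schwarz inequality and $w_c\ge\max(1,\sum_{j\in c}v_j)$. This gives
\[
\Var Z_c\le\frac{1+|\mu_c|}{M_0}+8\Big(\sum_{j\in c}a_{j2}^2\Big)^{1/2}.
\]
There are $O(\sqrt J)$ cells, $M_0\ge KJ^{1/4}$ and $\|a_2\|\le1/16$. Hence $\sigma\le1+\|\mu\|$ for large $K$. By (\ref{eq:cheb}), for large $\tau$, (c) has null probability at most $\eps/3$, and has probability at least $1-\eps/2$ if $\|\mu\|\ge\tau$. So we may assume $\|\mu\|<\tau$ for both systems.

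\medskip\noindent{\bf Step 4: the cells capture the linear terms.}
We show that one can write $x_j=\xi_j+\eta_j$ with
\begin{equation}\label{eq:linear}
\sum_jv_j\xi_j^2+\sum_jv_j|\eta_j|\le C(\eps),
\end{equation}
where $C(\eps)$ depends only on $\eps$. We use the fact that $t_j$ is nondecreasing in $j$, which is clear from (\ref{eq:t}).

A heavy level has $k_j\ge4^s$, and hence $v_j\ge2^s$. For such a level (\ref{eq:var}) gives
\[
E_j\Delta^2\le(\theta/\nu_j)(k_j^{-1/2}+v_j^{-1})\le2^{1-s}\theta/\nu_j .
\]
For $i<j$ we have $\theta(x_j-x_i)=\int_{t_i<|\Delta|\le t_j}\Delta\,dG$. By the Cauchy--Schwarz inequality,
\[
(x_j-x_i)^2\le2^{1-s}g_i/(\nu_j\theta)\qquad\mbox{for }i<j\mbox{ with $j$ heavy}.
\]
If a heavy cell $c$ was formed from the $k_j$, let $i$ be its first level. Then $\sum_{j\in c}k_j\le2^{s+1}k_i$, so $\sum_{j\in c}v_j(x_j-x_i)^2\le4k_ig_i$. If it was formed from the $\nu_j$, let $j$ be its last level. Then $\nu_i\le2^s\nu_j$ on $c$, so $\sum_{i\in c}v_i(x_i-x_j)^2\le2\sum_{i\in c}k_ig_i$. The weighted mean minimizes a weighted sum of squares, so (\ref{eq:g}) gives
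\[
\sum_{j\ \mathrm{not\ light}}v_jx_j^2\le\tau^2+4\Gamma .
\]

For light levels put $y_j=(E_j\Delta^+-\int\Delta^-dG)/\theta$. This sequence is nondecreasing, $y_j\ge-2$, and $0\le x_j-y_j\le2g_j$. Since $v_j<k_j$,
\[
\sum_{j\ \mathrm{light}}v_j(x_j-y_j)^2\le4\Gamma .
\]
Consequently the vector with entries $w_c^{-1/2}\sum_{j\in c}v_jy_j$, over the light cells of either system, has norm at most $\tau+2\sqrt\Gamma$. In the first system, let $e_l$ be the sum of the absolute values of its entries for the cells in $\mathcal L_l$. Then $\sum_le_l^2\le2(\tau+2\sqrt\Gamma)^2$. For $l\ge1$, let $j_l$ be the last element of $\mathcal L_l$. By monotonicity, every $j\in\mathcal L_l$ satisfies
\[
y_j\le y_{j_l}\le\frac1{V_{j_l}}\sum_{i\ge j_l,\ i\ \mathrm{light}}v_iy_i\le2^{1-l}\sum_{u\le l}2^{u/2}e_u .
\]
As $\sum_{j\in\mathcal L_l}v_j\le2^l$, Young's convolution inequality gives
\[
\sum_{l\ge1}\sum_{j\in\mathcal L_l}v_j(y_j^+)^2\le4\sum_{l\ge1}\Big(\sum_{u\le l}2^{(u-l)/2}e_u\Big)^2\le48\sum_le_l^2 .
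\]
On $\mathcal L_0$, the bound $y_j\ge-2$ gives $\sum v_jy_j^+\le e_0+2$.

The same argument, applied to $-y_j$ and the second system, bounds $\sum v_j(y_j^-)^2$ over the light levels outside the class $\mathcal L_0$ of that system. On that class, $\sum v_jy_j^-\le2$. Now write $x_j=(x_j-y_j)+y_j^+-y_j^-$ on the light levels. Let $\eta_j$ collect $y_j^+$ on the first $\mathcal L_0$ and $-y_j^-$ on the second, and put $\xi_j=x_j-\eta_j$ at every level. This proves (\ref{eq:linear}).

\medskip\noindent{\bf Step 5: the information is bounded.}
With $S_m$ now computed from $\nu_j$ subjects, the likelihood ratio of $P_{\nu_j,G_j}$ to $P_{\nu_j,p}$ is
\[
E_j\prod_{l=1}^{\nu_j}\{1+\Delta(Y_l-p)/\theta\}=1+x_jS_1+\sum_{m=2}^{\nu_j}f_{jm},\qquad f_{jm}=\theta^{-m}(E_j\Delta^m)S_m .
\]
Under $p$ the $S_m$ are orthogonal, with $\|S_m\|_2^2=\binom{\nu_j}m\theta^m$ and $\|S_m\|_1\le\binom{\nu_j}m(2\theta)^m$. If $v_{jm}\ge1/J$, then $k_j\|f_{jm}\|_2^2=a_{jm}^2$. Otherwise $k_j\|f_{jm}\|_1\le2^m|a_{jm}|/\sqrt J$. In (\ref{eq:split}), put $\xi_jS_1$ and the terms of the first kind into $f$, and $\eta_jS_1$ and the other terms into $g$. By (\ref{eq:small}) and (\ref{eq:linear}),
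\[
\sum_jk_jh_{\nu_j}(G_j,p)\le4C(\eps)+\sum_{m\ge2}\big(4\|a_m\|^2+2^{m+1}\|a_m\|\big)\le4C(\eps)+2 .
\]
Finally, $h_{\nu_j}(G,p)\le2h_{\nu_j}(G_j,p)+4g_j$. So the lemma holds with $C_0=8C(\eps)+4\Gamma+5$. \qed

\section{Proof of Lemma \ref{lem:pilot}}
The $k_j$ are distinct powers of two not exceeding $k$. The $\nu_j/D$ are distinct powers of two with $\nu_1/\nu_\ell\le2R$. So the levels form a ladder of order $J$. A group $i$ assigned to level $j$ has $\nu_j\le2Dn_i$, so it has enough subjects.

The two samples contain $\eps^2T'$ subjects in all. Under a null value $p$, the bound $E\{p/(U+1)\}\le1/(T'+1)$ and its analogue for non-events give
\[
E\rho^2(p,\hat p)\le E\Big\{\frac{p^2}{\hat p}+\frac{(1-p)^2}{1-\hat p}\Big\}-1\le\frac1{T'+1}.
\]
The pilot groups are independent of the two samples. Conditioning on $\hat p$ and using Lemma \ref{lem:core}, the rejection probability is at most $\eps+E\{\eps^2T'\rho^2(p,\hat p)\}^{1/2}\le2\eps$.

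The largest index $l$ in the construction satisfies $k<2^{l+5}$. Since $h_n$ is monotone in $n$,
\[
\sum_{i\ge8}h_{Dn_i}(G,p)\le32\sum_l2^lh_{\nu^{(l)}}(G,p)\le64\sum_jk_jh_{\nu_j}(G,p).
\]
If (\ref{eq:bounded}) fails for every $p\in(0,1)$, Lemma \ref{lem:core} gives conditional power at least $1-\eps$ for every value of $\hat p$. \qed

\section{Proof of Lemma \ref{lem:contract}}
Write $P_\pi=P_{b^2n,\pi}$ and $L_\pi=dP_\pi/dP_p$. Let $L=\int L_\pi\,dG$ and $F=\{L>b\}$. On $F$ we have $(\sqrt L-1)^2\ge b/4$, so $P_p(F)\le4h/b\le h$.

Divide a group of $b^3n$ subjects into $b$ equal batches. The event that some batch falls in $F$ has probability at most $4h$ under $p$, and hence at most $10h$ under $G$. Given $\pi$, its probability is at least $\frac12\min\{1,bP_\pi(F)\}$. Therefore
\[
G(O)\le20h\le1/2,\qquad\int_{O^c}P_\pi(F)\,dG\le20h/b .
\]
Let $L_O=\int_OL_\pi\,dG\le L$. The likelihood ratio for $G(\cdot\mid O^c)$ is $\tilde L=(L-L_O)/\{1-G(O)\}$. Put $f=(\tilde L-1)1_{F^c}$ and $g=(\tilde L-1)1_F$. The bounds above give $\|g\|_1\le44h/b$. On $F^c$ we have
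\[
|\tilde L-1|\le2\{|L-1|+L_O+G(O)\},\qquad(L-1)^2\le4b(\sqrt L-1)^2,\qquad L_O^2\le bL_O .
\]
Hence $\|f\|_2^2\le12(4bh+20bh+20h)\le348bh$.

The likelihood ratio for $n$ subjects is the conditional expectation of $\tilde L$, under $p$, given the first $n$ outcomes. Divide the $b^2n$ subjects into $b^2$ blocks of size $n$. The conditional expectations of $f-Ef$ given the individual blocks are projections onto orthogonal subspaces, and they have equal norms by symmetry. Each therefore has squared norm at most $\|f\|_2^2/b^2$. Also $|Ef|=|Eg|\le\|g\|_1$. Applying (\ref{eq:split}) to the conditional expectations of $f-Ef$ and $g+Ef$, we get
\[
h_n\big(G(\cdot\mid O^c),p\big)\le4\|f\|_2^2/b^2+4\|g\|_1\le1568h/b .
\]
This proves the lemma. \qed

\section{Proof of Theorem \ref{thm:upper}}
Choose $\eps\le\min(\alpha/4,\delta/11)$ with $1/\eps$ an integer. This fixes $B,K,\tau$ and $C_1$. Next choose integers $b$, $r$ and $D$ in this order:
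\begin{itemize}
\item $b\ge4$ with $C_1C_2/b\le\eps^2$;
\item an even $r\ge16$ with $2C_1/r\le\min(\eps^2,1/40)$, $\sqrt r\ge4C_1+4$ and $r\ge2^{8b}$;
\item $D\ge\max(b^3,4rb^2/\eps^3)$.
\end{itemize}
Since $J=O(\log(2\min(k,R)))$, a large $C$ ensures that $M$ satisfies the condition of Lemma \ref{lem:pilot} and exceeds any required function of these constants.

Under a null value $p$, Chernoff's bound gives $P(p\notin\mathcal I_i)\le\eps/(2i^2)$ for $i\ge1$, and Markov's inequality gives $P(p\notin\mathcal I_0)\le\eps$. So $\Psi_2$ has level $2\eps$, and $\Psi$ has level $\alpha$.

Fix $G$, and first suppose $k>2r$. By Lemma \ref{lem:pilot}, we may assume that (\ref{eq:bounded}) holds for some $p\in(0,1)$. The numbers $h^{(i)}=h_{Dn_i}(G,p)$ are nonincreasing in $i$. Hence
\begin{equation}\label{eq:hi}
h^{(i)}\le2C_1/i\quad(i\ge r),\qquad\sum_{l\ge1}h^{(lr)}\le2C_1/r\le\eps^2 .
\end{equation}
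For $i>2r$, let $F_i$ and $O_i$ be given by Lemma \ref{lem:contract} with $n=n_i$ and $h=h^{(i)}$. Put
\[
T=\sum_{i\ge r}n_i,\qquad\mathcal Q=\{q\in[0,1]:b^2T\rho^2(p,q)\le\eps^2\}.
\]
Let $\mathcal E$ be the event that $\pi_i\notin O_i$ for all $i>2r$ and that
\begin{equation}\label{eq:top}
\sum_{i\le2r}n_i\rho^2(\pi_i,q)\le\eps^2\qquad\mbox{for some }q\in\mathcal Q .
\end{equation}

\medskip\noindent{\bf The oracle has almost no power on $\mathcal E$.}
If $P(\mathcal E)>0$, condition on $\mathcal E$ and on $\pi_1,\ldots,\pi_{2r}$, and take $q$ as in (\ref{eq:top}). In the design $\bn$, the distribution of the first $2r$ counts is within $\eps$, in total variation, of the null distribution at $q$. The remaining proportions are independent with distributions $G(\cdot\mid O_i^c)$. By Lemma \ref{lem:contract} and the choice of $b$, the distribution of their counts is within $\eps$ of the null distribution at $p$. That in turn is within $\eps$ of the null distribution at $q$, because $q\in\mathcal Q$. Any level $\alpha$ test thus has conditional rejection probability at most $\alpha+3\eps$. In all cases, therefore,
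\begin{equation}\label{eq:oracle}
1-\beta^*_{\bn}(G)\ge(1-\alpha-3\eps)P(\mathcal E).
\end{equation}

\medskip\noindent{\bf The test $\Psi_2$ rejects outside $\mathcal E$.}
We make three observations. First, by (\ref{eq:hi}), the distribution of the data defining $\hat p_0$ is within $\eps$ of the null distribution at $p$. So $p\in\mathcal I_0$ with probability at least $1-2\eps$. In that case $\mathcal I_0\subset\mathcal Q$, by the triangle inequality, $T\le rT_0$ and the choice of $D$.

Second, condition on the proportions, suppose $\pi_i\in O_i$ for some $i>2r$, and take the first such $i$. Since $n_i\le2T/i$, every $q\in\mathcal Q$ satisfies
\[
P_{b^2n_i,q}(F_i)\le2h^{(i)}+2b^2n_i\rho^2(p,q)\le(4C_1+4)/i\le i^{-1/2}.
\]
Except with probability $4b^4/M\le\eps$, we have $b^2n_i\rho^2(\hat\pi_i,\pi_i)\le1/(4b^2)$, and then $P_{b^2n_i,\hat\pi_i}(F_i)\ge1/(2b)$. The data processing inequality and $\kl(u,v)\ge u\log(1/v)-\log2$ now give
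\[
b^2n_i\kl(\hat\pi_i,q)\ge\frac{\log i}{4b}-\log2\ge\frac{\log i}{8b}\qquad\mbox{for all }q\in\mathcal Q .
\]
For $M$ larger than a constant, this implies $\mathcal I_i\cap\mathcal Q=\emptyset$.

Third, except with probability $\eps$, we have $\sum_{i\le2r}n_i\rho^2(\hat\pi_i,\pi_i)\le2r/(M\eps)$. Also $n_i\rho^2(\hat\pi_i,q)\le M^{-1}\log(4i^2/\eps)$ for $q\in\mathcal I_i$. For $M$ larger than a constant, every $q\in\bigcap_{1\le i\le2r}\mathcal I_i$ then satisfies the inequality in (\ref{eq:top}).

Outside these three exceptional events, acceptance by $\Psi_2$ implies $\mathcal E$. Hence, by (\ref{eq:oracle}),
\[
1-\beta_{M\bn}(\Psi,G)\le(1-\alpha+4\eps)\{P(\mathcal E)+4\eps\}\le1-\beta^*_{\bn}(G)+11\eps .
\]
If $k\le2r$, take $\mathcal Q=[0,1]$ and define $\mathcal E$ by (\ref{eq:top}) alone, with the sum over all groups. Then (\ref{eq:oracle}) and the third observation hold as before, and give the same conclusion. \qed

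\section{Proof of Theorem \ref{thm:lower}}
We embed a monotone signal detection problem in the random effects model. The last step is the usual second moment argument with a sparse prior; see Baraud (2002), and Wei et al. (2019) for the Gaussian monotone cone. Throughout, $d$ is large in terms of $(\alpha,\delta)$.

\medskip\noindent{\bf Construction.}
For $0\le j\le d$, level $j$ has $k_j=16^{dj}$ groups of size $\nu_j=(4\cdot16^d)^{d-j}$. The stated bounds on $k$ and $n_1$ hold. Put $p=16^{-d^2}$ and $v_j=k_j\nu_jp=4^{d-j}$.

Let $A=96/\min(\alpha,\delta)$, and choose $\eta\in(0,1)$ with $\exp(2e^9\eta^2)\le1+\delta^2$. Put $w=\lfloor\eta\sqrt d\rfloor$, $s=(A/w)^{1/2}$ and $c=\eta/(2A)$. For $1\le M\le c\sqrt d$ we have $Ms^2\le1$, and in particular $s\le1$. For $1\le j\le d$ define
\[
x_j=s/\sqrt{v_j},\qquad\Delta_j=4^{-d}/\nu_j,\qquad\omega_j=px_j/\Delta_j\le8^d/k_j .
\]
Take $w$ disjoint blocks of $\lfloor d/w\rfloor$ indices in $\{1,\ldots,d\}$, and let $I$ contain one index from each block. Let $G_I$ put mass $\omega_j$ at $p+\Delta_j$ for each $j\in I$, and the remaining mass at $p$.

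\medskip\noindent{\bf Reduction to fixed proportions.}
Put $y_i=\sum_{j\in I,\,j\le i}x_j\le2$. Let $Q_I$ be the distribution of the data when every group of level $i$ has proportion $p(1+y_i)$. We claim that the distribution of the data under $G_I$ is within $o(1)$ of $Q_I$ in total variation as $d\to\infty$. This holds uniformly in $I$ and over the designs $M\bn$ with $1\le M\le d$.

The probability that some group of a level $i$ draws an atom with index $j>i$ is at most $\sum_j2k_{j-1}\omega_j\le2d2^{-d}$. After these atoms are moved to $p$, the proportion at level $i$ has mean $p(1+y_i)$ and variance at most $\sum_{j\le i}px_j\Delta_j$. For any event $F$, the second derivative of $\pi\mapsto P_{N,\pi}(F)$ is bounded by $2N^2$ in absolute value. So replacing a random proportion by its mean costs at most $N^2$ times its variance in total variation. The total cost is at most
\[
\sum_{i=1}^dk_iM^2\nu_i^2\sum_{j=1}^ipx_j\Delta_j\le M^24^{-d}\sum_{i=1}^d\sum_{j=1}^iv_ix_j\le M^2d^22^{-d}.
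\]
This proves the claim.

\medskip\noindent{\bf The oracle succeeds.}
In the design $\bn$, let $U_j$ be the number of events at level $j$, and put
\[
W=\sum_{j\in I}\sqrt{v_j}\Big(\frac{U_j}{v_j}-\frac{U_{j-1}}{v_{j-1}}\Big).
\]
Its mean is $0$ under every null value and $ws$ under $Q_I$. It is a combination of at most $2w$ of the variables $U_j/\sqrt{v_j}$, with coefficients in $[-1,1]$. Hence $\Var W\le8w$ when the proportions are fixed and at most $4p$.

Reject if $W\ge ws/2$ and $U_0\le2v_0$. By Chebyshev's inequality, the rejection probability is at most $32/A$ at null values $q\le4p$, and at most $1/v_0$ at null values $q>4p$. Under $Q_I$, the acceptance probability is at most $32/A+1/v_0$. For large $d$ this test has level $\alpha$, and so $\beta^*_{\bn}(G_I)\ge1-\delta$ for every $I$.

\medskip\noindent{\bf Every single test fails.}
Choose the elements of $I$ independently and uniformly from their blocks, and let $I'$ be an independent copy. In the design $M\bn$, let $L_I$ be the likelihood ratio of $Q_I$ to the null distribution at $p$. Then
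\[
E_pL_IL_{I'}=\prod_i\Big(1+\frac{py_iy'_i}{1-p}\Big)^{Mk_i\nu_i}\le\exp\Big(2M\sum_iv_iy_iy_i'\Big).
\]
Since $\sum_{i\ge j}v_i\le4v_j/3$, we have $\sum_iv_iy_iy'_i\le\frac43s^2\sum_{j\in I}\sum_{j'\in I'}2^{-|j-j'|}$. Hence
\[
E_pL_IL_{I'}\le\exp\Big(\sum_{j\in I}z_j\Big),\qquad z_j=3\sum_{j'\in I'}2^{-|j-j'|}.
\]
Here $z_j\le9$ and $\sum_{j=1}^dz_j\le9w$. Each block has at least $d/(2w)$ indices, and $e^z-1\le e^9z/9$ on $[0,9]$. Averaging over $I$ therefore gives at most
\[
\exp\Big\{\frac{2w}d\sum_j(e^{z_j}-1)\Big\}\le\exp(2e^9w^2/d)\le1+\delta^2 .
\]
Thus the average of the $Q_I$ has chi-square divergence at most $\delta^2$ from the null distribution at $p$, and total variation distance at most $\delta/2$. For any level $\alpha$ test, the average power over the $G_I$ is at most $\alpha+\delta/2+o(1)$. So its power is at most $\alpha+\delta$ for some $I$. \qed

\end{document}
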